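\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsmn}{\eps_{\min}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mD}{\mathbf{D}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}\newcommand{\mW}{\mathbf{W}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}\newcommand{\vY}{\mathbf{Y}}
\newcommand{\pinv}{\texttt{ppr-invert}}
\newcommand{\ppath}{\texttt{ppr-path}}

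\title{Reconstructing a Graph from One\\ Seeded PageRank Solution Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution path of a seeded PageRank diffusion records the value of each node as the regularization parameter decreases. We ask how much of the graph can be recovered from one such path. For almost every graph, and for every choice of a single seed node, we recover all of the edges in polynomial time from a path known to only $O(\log n)$ bits per value. The same holds for any graph after each pair of nodes is flipped with probability $n^{-1/100}$. This information is created by the regularization: at the same precision, all unregularized diffusions from the seed together reveal a vanishing fraction of the bits of a typical graph. The main step is a proof that the nodes of a random graph enter the path at polynomially separated times. For arbitrary graphs, we prove a local reconstruction theorem for slightly noisy seed vectors, and we characterize the graphs whose generic edge weights are determined by a single-seed path.
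\end{abstract}

\section{Introduction}\label{sec:intro}

A seeded diffusion summarizes a network as seen from one place. If $\mP$ is the random walk transition matrix and $s$ is a seed node, the common diffusions have the form
\begin{equation}\label{eq:linear}
\vx=\textstyle\sum_{k\ge0}\gamma_k\mP^k\ve_s,\qquad \sum_{k\ge 0}|\gamma_k|\le1,
\end{equation}
and $\gamma_k=(1-\alpha)\alpha^k$ gives seeded PageRank. On large networks this vector is approximated by the push method~\cite{ACL}, whose tolerance $\eps$ acts as a 1-norm regularizer~\cite{GM,FRSCM}. Gleich and Kloster~\cite{GK} proposed to look at all values of $\eps$ at once. Their \emph{solution path plot} has one curve for each node, and they showed how its gaps, bends, and crossings point to nested communities, core--periphery structure, and mislabelled points.

The plot contains no edges, and its reader infers the network from the curves alone. In this manuscript we ask how far that inference can go. \emph{How much of a graph does the solution path from one seed determine?}

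We find that it typically determines everything. When a new node enters the diffusion, the curves that are already present bend, and the sizes of the bends identify the neighbors of the new node (Section~\ref{sec:bends}). This leads to an algorithm, \pinv, which recovers the graph from an inexact plot whenever the nodes enter at well separated times (Theorem~\ref{thm:invert}). When nodes enter together, reconstruction can be impossible.

The difficulty is therefore to rule out ties. An unweighted graph with a single seed has no continuous data to perturb, and each entry time depends nonlinearly on the graph. Our main result (Theorem~\ref{thm:main}) covers every random graph whose edges are independent with probabilities in $[n^{-1/100},1-n^{-1/100}]$. With high probability, for all seeds simultaneously, the entry times are at least $n^{-C}$ apart. Hence almost every graph can be rebuilt in polynomial time from any one of its single-seed plots, given $O(\log n)$ bits per value. A polynomial-time run of the \ppath\ algorithm of~\cite{GK} is accurate enough.

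Earlier reconstruction theorems for diffusions use the PageRank vectors of all $n$ seeds~\cite{HMMT}, or exact counts of walks of every length below $n$~\cite{LS}. Some such resource is necessary. At precision $n^{-C}$, almost every graph shares \emph{all} of its diffusions~\eqref{eq:linear} from a given seed with $2^{\binom n2-O(n\log^2n)}$ other graphs (Theorem~\ref{thm:linear}). Thus $\alpha$ and $\eps$, which both control how far a diffusion spreads, differ sharply. Varying $\alpha$ in exact PageRank reveals $O(n\log^2n)$ bits of a typical graph, and varying $\eps$ reveals all $\binom n2$.

Two further results apply to sparse networks. For every graph, a little noise in the seed vector makes the path determine the subgraph it has reached, at a precision independent of the size of the network (Theorem~\ref{thm:noisy}). With a single seed and generic edge weights, the exact path determines the graph if and only if no two non-seed leaves share a neighbor (Theorem~\ref{thm:weights}).

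\section{Technical Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a connected, simple, undirected graph on $n\ge2$ nodes. It is unweighted except in Section~\ref{sec:weights}. We write $\mA$ for its adjacency matrix, $d_i$ for the degrees, $\mD$ for their diagonal matrix, $N(i)$ for the neighbors of $i$, and $\vol(S)=\sum_{i\in S}d_i$. Set $\mP=\mA\mD^{-1}$ and $\mW=\mP^T=\mD^{-1}\mA$, and let $\mW_S$ be the principal submatrix on $S$. The vector $\ve$ is all ones and $\ve_i$ is a standard basis vector. Inequalities between vectors and the positive part $(\cdot)_+$ are entrywise. Lipschitz constants refer to the infinity norm.

\subsection{Solution paths and entry times}

Fix $\alpha\in(0,1)$ and a nonzero seed vector $\vv\ge0$, and let $\vb=\mD^{-1}\vv$. A \emph{single seed} $s$ means $\vv=\ve_s$. We use the scaling of~\cite[Section 5.1]{GK}, in which the PageRank vector is $(1-\alpha)\mD\vy$ and $(\mI-\alpha\mW)\vy=\vb$. The \emph{solution path} is
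\[
\vy(\eps)=\operatorname*{argmin}_{\vy\ge0}\ \tfrac12\vy^T(\mD-\alpha\mA)\vy-\vy^T\vv+\eps\|\mD\vy\|_1,\qquad \eps\ge0.
\]
The optimality conditions for this strongly convex problem are
\begin{equation}\label{eq:fixed}
\vy=(\vb-\eps\ve+\alpha\mW\vy)_+ .
\end{equation}
We will often \emph{pin} some nodes to prescribed values and impose~\eqref{eq:fixed} only at the others. The following comparison principle is standard.

\begin{lemma}\label{lem:compare}
For $B\subseteq V$, $\vz\in\mathbb R^B$, and $\vc\in\mathbb R^V$, let $T(\vy)$ equal $\vz$ on $B$ and $(\vc+\alpha\mW\vy)_+$ off $B$. Then $T$ has a unique fixed point $\vy^*$, which is nondecreasing in $\vz$ and $\vc$. If $T(\vY)\le\vY$ then $\vy^*\le\vY$, and if $T(\vY)\ge\vY$ then $\vy^*\ge\vY$. Changing $\vz$ by at most $a$ and $\vc$ by at most $(1-\alpha)a$ changes $\vy^*$ by at most $a$.
\end{lemma}
\begin{proof}
The map $T$ preserves order and contracts by the factor $\alpha$. Iterating it gives all claims but the last. For that one, the distance $x$ between the two fixed points satisfies $x\le\max\{a,(1-\alpha)a+\alpha x\}$.
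\end{proof}

So $\vy(\eps)$ is nonincreasing, $(1-\alpha)^{-1}$-Lipschitz, and at most $\|\vb\|_\infty/(1-\alpha)$. The same is true when some nodes are pinned to zero. Since $\vy(0)$ is positive and $\vy(\|\vb\|_\infty)=0$, each node has an \emph{entry time}
\[
\tau_i=\min\{\eps:y_i(\eps)=0\}\in(0,\|\vb\|_\infty].
\]
The diffusion spreads as $\eps$ decreases, so nodes with larger $\tau_i$ enter \emph{earlier}. By~\eqref{eq:fixed} and continuity,
\begin{equation}\label{eq:active}
y_i(\eps)=b_i-\eps+\alpha(\mW\vy(\eps))_i\ \ge\ \tau_i-\eps\qquad\text{for }0\le\eps\le\tau_i,
\end{equation}
where the inequality follows by subtracting the equation at $\tau_i$. Multiplying the equation by $d_i$ and summing over the nodes with $\tau_i\ge\eps$ gives the usual locality bound
\begin{equation}\label{eq:volume}
\vol\{i:\tau_i\ge\eps\}\le \ve^T\vv/\eps .
\end{equation}

\subsection{Plots and the push procedure}\label{sec:plots}

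An \emph{$(h,\delta)$-plot} gives, for each grid point $\eps=0,h,2h,\dots$ below $\|\vb\|_\infty$, a vector $\hat\vy(\eps)$ with $\|\hat\vy(\eps)-\vy(\eps)\|_\infty\le\delta$. At larger grid points we set $\hat\vy=0$. The errors may be adversarial. The reader of the plot knows $\alpha$, $h$, and $\delta$.

The \ppath\ algorithm with parameter $\rho<1$, started at tolerance $\|\vb\|_\infty$, produces such samples. Take its first iterate $\hat\vy\ge0$ whose residual $\vb-(\mI-\alpha\mW)\hat\vy$ is at most $\eps\ve$. Every earlier push left at least $\rho\eps$ at the pushed node, so the residual is at least $\rho\eps$ on the support of $\hat\vy$. Lemma~\ref{lem:compare} now gives $\vy(\eps)\le\hat\vy\le\vy(\rho\eps)$, and the error is at most $(1-\rho)\eps/(1-\alpha)$.

\section{Reading edges from a solution path}\label{sec:bends}

\subsection{What a bend records}

Suppose the entry times are distinct. Number the nodes so that $\tau_1>\dots>\tau_n$, and set $\tau_{n+1}=0$ and $S_j=\{1,\dots,j\}$. On $[\tau_{j+1},\tau_j]$ the path vanishes outside $S_j$. By~\eqref{eq:active}, it is affine on $S_j$ with slope $-\vg^{(j)}$, where
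\begin{equation}\label{eq:slope}
(\mI-\alpha\mW_{S_j})\,\vg^{(j)}=\ve .
\end{equation}
The Neumann series shows that every entry of $\vg^{(j)}$ is at least 1. The \emph{bend} at $\tau_j$ is $\vz^{(j)}=\vg^{(j)}-\vg^{(j-1)}$, where vectors are padded with zeros. For $i<j$, subtracting row $i$ of~\eqref{eq:slope} for $j-1$ from the same row for $j$ gives
\begin{equation}\label{eq:col}
W_{ij}=\frac{z^{(j)}_i-\alpha\sum_{l<j}W_{il}\,z^{(j)}_l}{\alpha\, g^{(j)}_j}.
\end{equation}
If $j$ has an earlier neighbor, then row $j$ of~\eqref{eq:slope} gives
\begin{equation}\label{eq:row}
\frac1{d_j}=\frac{g^{(j)}_j-1}{\alpha\sum_{i<j}A_{ij}\,g^{(j)}_i}.
\end{equation}
These formulas extend $\mW_{S_{j-1}}$ to $\mW_{S_j}$ using only slopes. In matrix terms, the bends are the columns of an upper triangular matrix $\mZ$ for which $\mZ^T(\mD-\alpha\mA)\mZ$ is diagonal. Up to scaling, the plot displays an inverse Cholesky factor of $\mD-\alpha\mA$.

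\subsection{An example with four nodes}

Take a triangle on nodes $1,2,3$ and attach node $4$ to node $3$. With seed $1$ and $\alpha=1/2$, the path has the following entry times and slopes.
\begin{center}
\begin{tabular}{lcccc}\toprule
$j$&1&2&3&4\\\midrule
$\tau_j$&$1/2$&$1/10$&$1/13$&$1/29$\\
$\vg^{(j)}$&$(1)$&$(\frac43,\frac43)$&$(\frac{15}8,\frac{15}8,\frac{13}8)$&$(2,2,2,2)$\\\bottomrule
\end{tabular}
\end{center}
When node 4 enters, all three earlier curves bend, by $(\frac18,\frac18,\frac38)$. Formula~\eqref{eq:col} removes the part of each bend that arrives through known edges and leaves $(0,0,\frac13)$. So node 4 is adjacent to node 3 only.

\subsection{Ties can hide the graph}

The $4\times4$ rook's graph and the Shrikhande graph are nonisomorphic strongly regular graphs with parameters $(16,6,2,2)$. For a single seed, the right side of~\eqref{eq:fixed} preserves the vectors that depend only on distance from the seed, and it acts on them in the same way in both graphs. The two graphs therefore have identical plots, made of three curves with multiplicities $1$, $6$, and $9$.

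\section{The reconstruction algorithm}\label{sec:alg}

Formulas~\eqref{eq:col} and~\eqref{eq:row} are recursive, so errors could accumulate. We prevent this by rounding. If the degrees are at most $\Delta$, then both left sides lie in $\mathcal R=\{0,1/\Delta,\dots,1/2,1\}$.

\paragraph{PPR inversion algorithm.} Given an $(h,\delta)$-plot, a bound $\Delta$, and a number $k$ of nodes, \pinv\ proceeds as follows.
\begin{enumerate}
\item For each node $i$, let $\eps_i$ be the largest grid point with $\hat y_i(\eps_i)>\delta$, if there is one. Number the $k$ nodes with largest $\eps_i$ in decreasing order.
\item For $j=1,\dots,k$:
\item \quad Estimate $\vg^{(j)}$ by $(\hat\vy(\eps_j-h)-\hat\vy(\eps_j))/h$, restricted to $S_j$.
\item \quad For $i<j$, evaluate~\eqref{eq:col} and round to $\mathcal R$. Set $A_{ij}=1$ if the result is nonzero, and $A_{ij}=0$ otherwise.
\item \quad If $j$ has an earlier neighbor, evaluate~\eqref{eq:row}, round to $\mathcal R$, and set $W_{ji}=A_{ij}/d_j$ for $i<j$. Otherwise set these entries to zero.
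\end{enumerate}

\begin{theorem}\label{thm:invert}
Suppose the first $k$ nodes to enter have degree at most $\Delta$, and $\tau_j-\tau_{j+1}\ge3h$ for all $j\le k$. Given an $(h,\delta)$-plot with $\delta\le\alpha h/(50\Delta^2)$, \pinv\ outputs the subgraph induced on these nodes and the degree in $G$ of each node that is not isolated in that subgraph. It needs no samples below $\tau_k-3h$, and steps 2--5 take $O(k^3)$ operations.
\end{theorem}
\begin{proof}
\textbf{Slopes.} Whenever $\eps_i$ exists we have $y_i(\eps_i)>0$, so $\eps_i<\tau_i$. For $j\le k$ there is a grid point in $[\tau_j-2h,\tau_j-h)$, and there $y_j>h\ge2\delta$ by~\eqref{eq:active}. Hence $\tau_j-2h\le\eps_j<\tau_j$. Step 1 thus finds the correct nodes in the correct order, and both $\eps_j$ and $\eps_j-h$ lie in $[\tau_{j+1},\tau_j]$. Each entry computed in step 3 has error at most $t=2\delta/h$.

\textbf{Rounding.} Assume that $\mW_{S_{j-1}}$ has been found exactly. The numerators in~\eqref{eq:col} and~\eqref{eq:row} then have error at most $4t$. Each denominator is $\alpha$ times a nonempty sum of entries of $\vg^{(j)}$, so it is at least $\alpha$ and has relative error at most $t$. The true quotients lie in $[0,1]$, so their errors are at most
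\[
\frac{4t/\alpha+t}{1-t}\le\frac{10t}{\alpha}\le\frac{2}{5\Delta^2}.
\]
Points of $\mathcal R$ are at least $\Delta^{-2}$ apart. Thus step 4 and then step 5 round correctly, and $\mW_{S_j}$ is exact. Finally, any nonzero entry in row $i$ of $\mW_{S_k}$ equals $1/d_i$.
\end{proof}

\section{One seed determines almost every graph}\label{sec:random}

Throughout this section, $n$ is sufficiently large and
\[
p=n^{-1/100},\qquad m=\lceil p^{-10}\rceil,\qquad L=\lceil 8m/p\rceil .
\]
Each pair of nodes is an edge independently, with its own probability in $[p,1-p]$. This model includes the uniform random graph and stochastic block models with fixed parameters in $(0,1)$. It also includes an arbitrary graph with each pair flipped with probability $p$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Given $\alpha\in[1/n,1-1/n]$, with probability $1-O(n^{-1/6})$ the graph is connected and, for every single seed, the entry times are at least $n^{-6}$ and pairwise at least $n^{-C}$ apart. In that event, \pinv\ recovers the whole graph in polynomial time from any $(n^{-C}/3,\,n^{-C-4})$-plot of any single-seed path.
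\end{theorem}

The last sentence follows from the gap bound and Theorem~\ref{thm:invert} with $k=\Delta=n$. By Section~\ref{sec:plots}, \ppath\ supplies the necessary samples when it is run down to tolerance $n^{-7}$ with $1-\rho=n^{-C-5}$. This takes polynomial time~\cite[Theorem 5.1]{GK}. Our proof gives $C=2016$, and we have not tried to optimize it.

We prove the gap bound in four stages. First, the neighbors of the seed with lowest degree enter ahead of all other non-seed nodes, one at a time. We call them \emph{probes}. Second, we develop two estimates for random sums. Third, we use the edges among the probes to show that random subset sums of the probe values are never concentrated. Fourth, we show that a tie between two later nodes forces such a subset sum to hit a prescribed target.

\subsection{The first nodes to enter}

Let $d_{(1)}\le d_{(2)}\le\cdots$ be the sorted degrees. Let $\mathcal E$ be the event that the diameter is at most 2, every degree is at least $pn/2$, and $d_{(r+1)}-d_{(r)}\ge L$ for all $r\le m$.

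\begin{lemma}\label{lem:degrees}
$\Pr(\mathcal E)=1-O(n^{-1/6})$.
\end{lemma}
\begin{proof}
The first two conditions fail with probability at most $n^2e^{-\Omega(p^2n)}$. For the third, let $\ell=\lfloor n^{0.49}\rfloor$. We claim that for every node $u$ and all integers $x$ and $0\le a\le2\ell$,
\begin{equation}\label{eq:shift}
\Pr(d_u=x)\le2\Pr(d_u=x-a)+n^{-10}.
\end{equation}
Generate each edge by a fair coin with probability $2p$, and by a suitably biased coin otherwise. Condition on which coins are fair and on the outcomes of the others. Then $d_u$ is a constant plus a $\operatorname{Bin}(R,1/2)$ variable, and $R\ge pn=n^{0.99}$ except with probability $e^{-\Omega(pn)}$. Atoms of the binomial farther than $\sqrt R\log n$ from $R/2$ have mass at most $e^{-2\log^2n}$. From any other atom, each of $2\ell\le\sqrt R$ downward steps multiplies the mass by a ratio $t/(R-t+1)\ge1-O(\log n/\sqrt R)$. Since $\ell\log n/\sqrt R\to0$, this proves~\eqref{eq:shift}.

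Let $\theta^u_1\le\theta^u_2\le\cdots$ be the degrees of $G-u$, which are independent of $d_u$. If the third condition fails at $r$, then the node $u$ of rank $r+1$ has $d_u\in[\theta^u_r,\theta^u_r+L+1]$. Given $G-u$, these intervals for $r\le m$ contain at most $m(L+2)$ integers $x$. Since $\ell\ge L+1$, averaging~\eqref{eq:shift} over $\ell<a\le2\ell$ shows for each such $x$ that
\[
\Pr(d_u=x\mid G-u)\le\tfrac2\ell\Pr(d_u<\theta^u_m\mid G-u)+n^{-10}.
\]
If $d_u<\theta_m^u$, then at most $m-1$ other nodes have degree at most $d_u$. In any graph this holds for at most $m$ nodes $u$. Summing over $u$ bounds the failure probability by $m(L+2)(2m/\ell+n^{-9})=O(n^{-0.18})$.
\end{proof}

\begin{lemma}\label{lem:early}
Assume $\mathcal E$, let $K$ be the set of $m$ nodes of lowest degree, and let $s$ be any seed. Every entry time is at least $n^{-6}$. If $i\ne j$ and $|\tau_i-\tau_j|<n^{-8}$, then every node of $\{s\}\cup(K\cap N(s))$ enters strictly before both $i$ and $j$.
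\end{lemma}
\begin{proof}
By~\eqref{eq:fixed}, $y_s\ge1/n-\eps$, and $y_w\ge n^{-2}y_u-\eps$ for adjacent $u,w$. The diameter is at most 2, so every entry of $\vy(\eps)$ is at least $n^{-5}-3\eps$. This proves the first claim.

The ratio $t(\eps)=\alpha y_s(\eps)/\eps$ takes every positive value. For $u\in K\cap N(s)$, choose $\eps$ with $t(\eps)=d_u+L/2$, and let $R_u=\{w\in N(s):d_w\le d_u\}\subseteq K$. Let $\vY$ equal $y_s(\eps)$ at $s$, equal $4\eps/p$ on $R_u$, and vanish elsewhere. For $w\ne s$,
\[
\alpha(\mW\vY)_w\le\frac{\eps}{d_w}\bigl((d_u+L/2)A_{ws}+L/2\bigr).
\]
On $R_u$ this is at most $2n\eps/(pn/2)=4\eps/p$. On $N(s)\setminus R_u$ it is at most $\eps$, because $d_w\ge d_u+L$. Off $N(s)$ it is at most $\eps$, because $d_w\ge L/2$. Lemma~\ref{lem:compare}, with $s$ pinned to $y_s(\eps)$, gives $\vy(\eps)\le\vY$. Hence $n^{-6}\le\tau_w\le\eps$ for all $w\notin R_u\cup\{s\}$.

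On the other hand, $y_u(\eps)\ge\eps(t(\eps)/d_u-1)\ge\eps/n$. The path is $n$-Lipschitz, so $\tau_u\ge\eps+\eps/n^2$. We conclude that
\[
\tau_u-\tau_w\ge n^{-8}\qquad\text{for all }w\notin R_u\cup\{s\}.
\]
The same argument with $t(\eps)=1$ and $\vY=y_s(\eps)\ve_s$, where now $y_s(\eps)\ge\eps$, gives $\tau_s-\tau_w\ge n^{-8}$ for all $w\ne s$. The degrees in $K$ are distinct. So $s$ enters first, then $K\cap N(s)$ enters in order of degree, and each of these entries is followed by a gap of at least $n^{-8}$.
\end{proof}

\subsection{Two estimates for random sums}

Set $\lambda=p^2/4$, $H=\lceil32/p^2\rceil$, and $\eta=\lambda/(4H^2)$, so that $1/\eta=O(p^{-6})$. For a finite list of reals $\va=(a_r)$ and a scale $\sigma>0$, define
\[
\varphi_{\va}(\theta)=\exp\Bigl(-\lambda\sum_r(1-\cos\theta a_r)\Bigr),\qquad
\kappa_\sigma(\va)=\mathbb E\,\varphi_{\va}(\Theta),
\]
where $\Theta$ is Gaussian with mean zero and variance $\sigma^{-2}$. The function $\varphi_{\va}$ is the characteristic function of a symmetric compound Poisson variable $Z$. Therefore
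\begin{equation}\label{eq:gauss}
\mathbb E\bigl[\varphi_{\va}(\Theta)\cos\Theta x\bigr]=\mathbb E\,e^{-(Z-x)^2/(2\sigma^2)} .
\end{equation}
The number $\kappa_\sigma(\va)$ lies in $(0,1]$. It cannot increase when the list is extended or, by~\eqref{eq:gauss} with $x=0$, when $\sigma$ decreases.

A \emph{matching} $M$ will mean any set of disjoint pairs of indices; the pairs need not be edges. For a vector $\vz$, let $\va(M,\vz)$ list the numbers $\alpha(z_u-z_w)$ for $\{u,w\}\in M$. Their signs do not matter.

\begin{lemma}\label{lem:smallball}
Let $X_w$, $w\in J$, be independent Bernoulli variables with means in $[p^2,1-p^2]$, and let $M$ be a matching in $J$. For all reals $c$ and $x$,
\[
\Pr\Bigl(\Bigl|\sum_{w\in J}X_w(\alpha z_w-c)-x\Bigr|\le\sigma\Bigr)\le2\kappa_\sigma(\va(M,\vz)).
\]
\end{lemma}
\begin{proof}
A Bernoulli variable $X$ with mean $q$ in this range satisfies $|\mathbb E e^{\mathrm i tX}|^2=1-2q(1-q)(1-\cos t)$, so $|\mathbb E e^{\mathrm i tX}|\le e^{-2\lambda(1-\cos t)}$. Also, $1-\cos(t-t')\le2(1-\cos t)+2(1-\cos t')$. Applying this to each pair of $M$ shows that the sum $Y$ in the statement has $|\mathbb Ee^{\mathrm i\theta Y}|\le\varphi_{\va(M,\vz)}(\theta)$. The probability is at most
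\[
\sqrt e\;\mathbb Ee^{-(Y-x)^2/(2\sigma^2)}=\sqrt e\;\mathbb Ee^{\mathrm i\Theta(Y-x)}\le2\kappa_\sigma(\va(M,\vz)).\qedhere
\]
\end{proof}

The second estimate says that few numbers can be appended to a list without reducing $\kappa_\sigma$. Define
\[
B_\sigma(\va)=\{x\ge0:\kappa_\sigma(\va,x)\ge(1-\eta)\kappa_\sigma(\va)\}.
\]

\begin{lemma}\label{lem:net}
There is a set of at most $1+8/(H\kappa_\sigma(\va))$ nonnegative numbers that comes within $\sigma$ of every point of $B_\sigma(\va)$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_\sigma(\va)$ and
\[
\psi(x)^2=\kappa^{-1}\mathbb E\bigl[\varphi_{\va}(\Theta)(1-\cos\Theta x)\bigr]=(2\kappa)^{-1}\mathbb E\bigl[\varphi_{\va}(\Theta)\,|e^{\mathrm i\Theta x}-1|^2\bigr].
\]
The second form shows that $\psi(x+x')\le\psi(x)+\psi(x')$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, every $x\in B_\sigma(\va)$ has $\psi(x)^2\le2\eta/\lambda=1/(2H^2)$. A sum of $H$ such points therefore has $\psi^2\le1/2$, so~\eqref{eq:gauss} is at least $\kappa/2$ at that sum. Over any set of points with spacing at least $\sigma$, the right side of~\eqref{eq:gauss} adds up to at most $2\sum_{k\ge0}e^{-k^2/2}<4$. Hence a set of $H$-fold sums with this spacing has at most $8/\kappa$ elements.

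Suppose $x_1<\dots<x_R$ lie in $B_\sigma(\va)$ and have spacing at least $\sigma$. The $H(R-1)$ sums
\[
l\,x_R+x_r+(H-1-l)\,x_1,\qquad 0\le l<H,\quad1\le r<R,
\]
also have this spacing, so $R\le1+8/(H\kappa)$. A maximal such set $\{x_r\}$ proves the lemma.
\end{proof}

\subsection{The probe values have no concentrated subset sums}

The values of the probes depend on the edges among them, both directly and through the rest of the network. The next proposition allows any Lipschitz feedback $\Psi$ from the rest of the network. Let $\sigma_k=n^{-8-4k}$ and $\omega=\sigma_{501}=n^{-2012}$.

\begin{proposition}\label{prop:spread}
Let $p^{-8}/2\le|U|\le n$, and draw a graph on $U$ with independent edges of probabilities in $[p,1-p]$. Fix $2n^2$-Lipschitz functions $\Psi_u:\mathbb R^U\times\mathbb R\to\mathbb R$. With probability at least $1-n^{-5}$, every solution $(\vz,\eps)\in[0,n]^U\times[n^{-7},1]$ of
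\begin{equation}\label{eq:system}
\sum_{w\in U}A_{uw}(\alpha z_w-z_u-\eps)=\Psi_u(\vz,\eps),\qquad u\in U,
\end{equation}
has the following property. For all independent Bernoulli variables $X_u$ with means in $[p^2,1-p^2]$ and every real $x$,
\begin{equation}\label{eq:spread}
\Pr\nolimits_X\Bigl(\Bigl|\sum_{u\in U}X_u(\alpha z_u-\eps)-x\Bigr|\le\omega\Bigr)\le2n^{-5}.
\end{equation}
\end{proposition}
\begin{proof}
We show that a solution violating~\eqref{eq:spread} is close to one of a short list of candidates. We then show that, with high probability, no candidate nearly solves~\eqref{eq:system}.

\textbf{Choosing a scale.} Let $(\vz,\eps)$ be a solution that violates~\eqref{eq:spread}. Round $\vz$ down and $\eps$ up to multiples of $\omega$, obtaining $\tilde\vz$ and $\tilde\eps$. Replacing $\vz$ by $\tilde\vz$ changes the sum in~\eqref{eq:spread} by at most $n\omega$, and $(n+1)\omega\le\sigma_{500}$. So Lemma~\ref{lem:smallball} gives
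\begin{equation}\label{eq:large}
\kappa_{\sigma_k}(\va(M,\tilde\vz))>n^{-5}=p^{500}\quad\text{for every matching $M$ in $U$ and every $k\le500$.}
\end{equation}
Start with $M_0=\emptyset$. For $k=1,\dots,500$, obtain $M_k$ from $M_{k-1}$ by repeatedly adding a pair of unmatched nodes that multiplies $\kappa_{\sigma_k}$ by less than $1-\eta$, until no such pair remains. Passing to the next scale never increases the current value. By~\eqref{eq:large}, at most $5\eta^{-1}\log n$ pairs are added in total.

The numbers $\kappa_{\sigma_k}(\va(M_k,\tilde\vz))$ start at 1 and end above $p^{500}$. For some $k\ge1$, then, the $k$th of them is at least $p$ times the previous one. Put $M=M_k$, $\va=\va(M,\tilde\vz)$, $\sigma=\sigma_k$, and $\kappa=\kappa_\sigma(\va)$. Since $M\supseteq M_{k-1}$ and $\sigma_{k-1}=n^4\sigma$,
\begin{equation}\label{eq:plateau}
\kappa_{n^4\sigma}(\va)\le\kappa/p .
\end{equation}

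\textbf{The candidates.} Let $u_0$ be an unmatched node with the smallest value of $\tilde\vz$. Let $J$ consist of $u_0$ and the matched nodes, and let $I=U\setminus J$. Then $|J|=O(p^{-6}\log n)$ and $|I|\ge p^{-8}/3$. Call $(k,M,u_0,\tilde\vz_J,\tilde\eps)$ the \emph{outline} of the solution. There are $\exp(O(p^{-6}\log^2n))$ possible outlines, and we keep only those that satisfy~\eqref{eq:plateau}. For each one, fix a set $\mathcal N$ as in Lemma~\ref{lem:net}. A \emph{candidate} for this outline is a vector $\vz'$ such that
\[
\vz'_J=\tilde\vz_J\qquad\text{and}\qquad \alpha(z'_u-z'_{u_0})\in\mathcal N\quad\text{for all }u\in I.
\]

For $u\in I$, the pair $\{u,u_0\}$ could not be added to $M$, so $\alpha(\tilde z_u-\tilde z_{u_0})\in B_\sigma(\va)$. Hence some candidate has $\|\vz'-\vz\|_\infty\le\sigma/\alpha+\omega\le2n\sigma$. The difference of the two sides of~\eqref{eq:system} is $3n^2$-Lipschitz, so this candidate satisfies
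\begin{equation}\label{eq:test}
\Bigl|\sum_{w\in U}A_{uw}(\alpha z'_w-z'_u-\tilde\eps)-\Psi_u(\vz',\tilde\eps)\Bigr|\le n^4\sigma\qquad\text{for all }u\in I.
\end{equation}

\textbf{The union bound.} The list of outlines and candidates does not depend on the graph. Fix an outline and a candidate, and condition on the edges inside $I$. The inequality~\eqref{eq:test} for $u$ then depends only on the edges from $u$ to $J$, so these $|I|$ events are independent. We bound the probability of each in two ways.

By Lemma~\ref{lem:smallball} and~\eqref{eq:plateau}, it is at most $2\kappa/p$. It is also at most $1-p$. Indeed, $z'_u\ge z'_{u_0}\ge0$, so the coefficient of $A_{uu_0}$ has absolute value at least $\tilde\eps\ge n^{-7}>2n^4\sigma$. Given the other edges, at most one value of $A_{uu_0}$ satisfies the inequality.

Thus the probability that some candidate for this outline satisfies~\eqref{eq:test} is at most
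\[
\Bigl[\Bigl(1+\frac8{H\kappa}\Bigr)\min\Bigl\{1-p,\frac{2\kappa}p\Bigr\}\Bigr]^{|I|}
\le\Bigl(1-p+\frac{16}{Hp}\Bigr)^{|I|}\le(1-p/2)^{|I|}\le e^{-p^{-7}/6}.
\]
The sum over all outlines is $\exp(O(p^{-6}\log^2n)-p^{-7}/6)\le n^{-5}$.
\end{proof}

\subsection{Separating the later nodes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\omega/n^4=n^{-2016}$. Fix distinct nodes $s,i,j$, and use $s$ as the seed. We will show that
\begin{equation}\label{eq:triple}
\Pr(\mathcal E\text{ and }|\tau_i-\tau_j|\le\Gamma)\le n^{-4}.
\end{equation}
A union bound over triples, together with Lemmas~\ref{lem:degrees} and~\ref{lem:early}, then proves the theorem.

\textbf{Fixing the probes.} For a set $K$ of $m$ nodes, let $F_K$ be the set of pairs inside $K\cup\{s,i,j\}$. Let $\mathcal B_K$ be the event that $G$ is connected, $|\tau_i-\tau_j|\le\Gamma$, the time $\tau=\max\{\tau_i,\tau_j\}$ is at least $n^{-6}$, and every node of $K\cap N(s)$ enters before $\tau$. Let $\mathcal E_K$ be the event that some reassignment of the pairs in $F_K$ produces a graph in $\mathcal E$ whose $m$ lowest degrees are on $K$. This event depends only on the pairs outside $F_K$.

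A reassignment changes each degree by at most $m+2<L/2$. So on $\mathcal E_K$, all degrees in $K$ are smaller than all other degrees, and the events $\mathcal E_K$ are disjoint. By Lemma~\ref{lem:early}, the event in~\eqref{eq:triple} is contained in $\bigcup_K(\mathcal E_K\cap\mathcal B_K)$. It therefore suffices to fix $K$, condition on arbitrary values of the pairs outside $F_K$, and prove $\Pr(\mathcal B_K)\le n^{-4}$.

Let $U$ be the set of nodes in $K\setminus\{s,i,j\}$ that are adjacent to $s$ and to exactly one of $i$ and $j$. Each node qualifies independently with probability at least $p^2$. So $|U|\ge p^{-8}/2$ except with probability $e^{-\Omega(p^{-8})}$. Condition on such a set $U$, and reveal every pair except those inside $U$ and those between $U$ and $\{i,j\}$. What remains random is the graph $G[U]$, with its original law, and the variables
\[
X_u=A_{iu}=1-A_{ju},\qquad u\in U.
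\]
These are independent of each other and of $G[U]$, and their means lie in $[p^2,1-p^2]$. We may assume that no node outside $U\cup\{i,j\}$ is isolated, since otherwise $\mathcal B_K$ is empty.

\textbf{The only possible time for a tie.} Let $\bar\vy(\eps)$ be the path with $i$ and $j$ pinned to zero. It equals $\vy(\eps)$ for $\eps\ge\tau$. It does not depend on the $X_u$, because moving an edge $\{u,i\}$ to $\{u,j\}$ preserves both $d_u$ and the value at the other endpoint. Define
\[
f_l(\eps)=\sum_wA_{lw}\bigl(\alpha\bar y_w(\eps)-\eps\bigr),\qquad l\in\{i,j\}.
\]
Each $f_l$ is $n^2$-Lipschitz. The sum $f_i+f_j$ does not depend on the $X_u$. It is nonnegative at zero and decreases at rate at least 1, so it has a unique root $\eps^*\ge0$. Both $\eps^*$ and $\vz^*=\bar\vy_U(\eps^*)$ are determined by $G[U]$.

Suppose that $\mathcal B_K$ occurs, say with $\tau=\tau_i$. By~\eqref{eq:active}, $f_i(\tau)=0$. The function $\sum_wA_{jw}(\alpha y_w(\eps)-\eps)$ is nonincreasing and $n^2$-Lipschitz, vanishes at $\tau_j$, and equals $f_j$ at $\tau$. Hence $-n^2\Gamma\le f_j(\tau)\le0$, and so $\tau-n^2\Gamma\le\eps^*\le\tau$. It follows that $\eps^*\in[n^{-7},1]$ and
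\begin{equation}\label{eq:hit}
|f_i(\eps^*)|=|f_j(\eps^*)|\le n^4\Gamma=\omega .
\end{equation}
These conclusions are symmetric in $i$ and $j$, so they also hold when $\tau=\tau_j$. Moreover, $0<\bar y_u(\tau)\le z^*_u\le n$ for all $u\in U$.

\textbf{Applying Proposition~\ref{prop:spread}.} Let $\vY(\vz,\eps)$ solve~\eqref{eq:fixed} with $U$ pinned to $\vz$ and $i,j$ pinned to zero. It depends only on revealed pairs, and it is $n$-Lipschitz by Lemma~\ref{lem:compare}. For $u\in U$, set
\[
\Psi_u(\vz,\eps)=-\sum_{w\notin U}A_{uw}\bigl(\alpha Y_w(\vz,\eps)-z_u-\eps\bigr).
\]
This function is $2n^2$-Lipschitz. It too depends only on revealed pairs, because $Y_i=Y_j=0$ and $A_{ui}+A_{uj}=1$. By uniqueness, $\vY(\vz^*,\eps^*)=\bar\vy(\eps^*)$. On $\mathcal B_K$ each $z^*_u$ is positive, and row $u$ of~\eqref{eq:fixed}, multiplied by $d_u$, says that $(\vz^*,\eps^*)$ satisfies~\eqref{eq:system}.

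Now reveal $G[U]$. The conclusion of Proposition~\ref{prop:spread} holds except with probability $n^{-5}$. When it holds, either $\mathcal B_K$ is impossible or $(\vz^*,\eps^*)$ satisfies~\eqref{eq:spread}. But $f_i(\eps^*)$ is a known constant plus $\sum_{u\in U}X_u(\alpha z_u^*-\eps^*)$, so in the second case~\eqref{eq:hit} has probability at most $2n^{-5}$. Altogether,
\[
\Pr(\mathcal B_K)\le e^{-\Omega(p^{-8})}+3n^{-5}\le n^{-4}.\qedhere
\]
\end{proof}

\section{Reconstruction of arbitrary graphs}\label{sec:arbitrary}

The graphs of Section~\ref{sec:random} are dense. We now allow any graph and break the ties in two other ways.

\subsection{Noisy seed vectors}

Let $\vv^0$ be stochastic, for instance a single seed. Obtain $\vv$ by adding an independent uniform number from $[0,\nu]$ to each entry, where $0<\nu\le1$. This moves each curve by at most $\nu/(1-\alpha)$. We do not renormalize $\vv$, since that would only rescale both axes of the plot.

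\begin{theorem}\label{thm:noisy}
Given any connected graph and $\beta\in(0,1)$, each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] With $h=\beta\nu(1-\alpha)/(3n^3)$ and $\delta=\alpha h/(50n^2)$, \pinv\ recovers the graph from any $(h,\delta)$-plot.
\item[(b)] Let $4\nu\le\epsmn\le1$, $h=\beta\nu(1-\alpha)\epsmn^2/48$, and $\delta=\alpha h\epsmn^2/800$. From the part $\eps\ge\epsmn/2$ of any $(h,\delta)$-plot, \pinv\ recovers the subgraph induced on a set that contains the support of $\vy(\epsmn)$.
\end{enumerate}
In (b), the precision does not depend on $n$, and at most $4/\epsmn$ curves are nonzero.
\end{theorem}
\begin{proof}
\textbf{One pair.} We claim that for $i\ne j$,
\begin{equation}\label{eq:pair}
\Pr(\tau_i\le\tau_j\le\tau_i+3h)\le\frac{3h\,d_i}{\nu(1-\alpha)} .
\end{equation}
Condition on the noise at all nodes but $i$. This fixes the path $\bar\vy$ with $i$ pinned to zero, and it fixes $\bar\tau=\min\{\eps\ge0:\bar y_j(\eps)=0\}$. The function $F(\eps)=\eps-\alpha(\mW\bar\vy(\eps))_i$ is increasing and $(1-\alpha)^{-1}$-Lipschitz.

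Suppose the event in~\eqref{eq:pair} occurs. We have $\bar\vy=\vy$ on $[\tau_i,\infty)$, so $\bar y_j(\tau_j)=0$ and $b_j+\alpha(\mW\bar\vy(\tau_j))_j=\tau_j$. By monotonicity, $\bar y_j(\eps)\ge\tau_j-\eps$ for smaller $\eps$, and hence $\tau_j=\bar\tau$. By~\eqref{eq:active}, $b_i=F(\tau_i)$. This places $b_i$ in the fixed interval $[F(\bar\tau)-3h/(1-\alpha),F(\bar\tau)]$. Since $b_i$ is uniform on an interval of length $\nu/d_i$, the claim follows.

\textbf{Part (a).} We have $\tau_i\ge b_i$, so $\Pr(\tau_i<3h)$ also obeys the bound in~\eqref{eq:pair}. The sum over all nodes and ordered pairs is at most $\beta$. Apply Theorem~\ref{thm:invert} with $k=\Delta=n$.

\textbf{Part (b).} Let $\tau^0_i$ be the entry times for $\vv^0$, and let $S=\{i:\tau_i^0\ge\epsmn/4\}$. This set is not random, and $|S|\le\vol(S)\le4/\epsmn$ by~\eqref{eq:volume}. Lemma~\ref{lem:compare} gives $\tau_i\le\tau_i^0+\nu$, so $S$ contains every node with $\tau_i\ge\epsmn/2$. By~\eqref{eq:pair}, the entry times in $S$ are more than $3h$ apart with probability at least $1-\beta$.

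In step 1 of the algorithm, keep the nodes with $\eps_i\ge\epsmn-2h$. They include the support of $\vy(\epsmn)$. Since $5h\le\epsmn/2$, any node that enters before a kept node, or within $3h$ after one, lies in $S$. So the kept nodes form an initial segment of the entry order with the required gaps. Apply Theorem~\ref{thm:invert} with $\Delta=\lfloor4/\epsmn\rfloor$.
\end{proof}

\subsection{A single seed and generic edge weights}\label{sec:weights}

Now let $\mA$ hold positive edge weights, with $d_i=\sum_jA_{ij}$. A \emph{leaf} is a node with one neighbor.

\begin{theorem}\label{thm:weights}
Fix a connected graph, a single seed $s$, and $\alpha\in(0,1)$. If no two leaves other than $s$ share a neighbor, then for Lebesgue-almost every choice of weights, the exact solution path determines all edges and their weights. Otherwise, it determines the weights for no choice.
\end{theorem}
\begin{proof}
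Two non-seed leaves with a common neighbor have the same trajectory, and the path depends only on the sum of their two edge weights. This proves the last claim.

\textbf{Distinct entry times suffice.} By~\eqref{eq:active}, every node other than $s$ has a neighbor that enters strictly earlier. So $s$ enters first, and $d_s=1/\tau_s$. If the entry times are distinct, then~\eqref{eq:col} gives $A_{ij}=d_iW_{ij}$ for $i<j$, and~\eqref{eq:row} gives $d_j$. Induction recovers $\mA$.

\textbf{Ties are algebraic.} Suppose $\tau_i=\tau_j$, and let $S$ be the set of strictly earlier nodes. Then $S$ contains $s$, induces a connected subgraph, and contains a neighbor of each of $i$ and $j$. Let $\vq=(\mI-\alpha\mW_S)^{-1}\vb_S$ and $\vg=(\mI-\alpha\mW_S)^{-1}\ve$, padded with zeros. At the tie, $\vy=\vq-\eps\vg$. So~\eqref{eq:active} gives $R_i=R_j$, where
\[
R_l=\frac{\alpha(\mW\vq)_l}{1+\alpha(\mW\vg)_l}
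\]
is a rational function of the weights. There are finitely many triples $(S,i,j)$ with the three stated properties. For each one, it suffices to find positive weights with $R_i\ne R_j$. These weights need not produce the same entry order.

Suppose first that $i$ has a neighbor $x\ne j$ that is avoided by some path from $s$ to $j$ in $S\cup\{j\}$. Let the weight of $\{i,x\}$ tend to infinity, and set all other weights to 1. Since $\ve^T\mD\vq\le1/(1-\alpha)$, we have $R_i\le1/((1-\alpha)d_i)\to0$. The degrees along the path stay fixed, so its term in the Neumann series keeps $(\mW\vq)_j$ bounded away from zero. Since $\vg\le\ve/(1-\alpha)$, the same is true of $R_j$. The case with $i$ and $j$ exchanged is identical.

In the remaining case, take a shortest path in $S$ from $s$ to $N(i)\cup N(j)$, and let $x$ be its last node. By symmetry, assume $x\in N(j)$. Every neighbor of $i$ other than $j$ lies on this path, so $N(i)\setminus\{j\}=\{x\}$. Then $x\in N(i)$, and the same argument gives $N(j)\setminus\{i\}=\{x\}$. By the hypothesis on leaves, $i$ and $j$ are adjacent. Now $R_i$ and $R_j$ are the values of one strictly increasing function at $W_{ix}$ and $W_{jx}$. They differ whenever $A_{ix}\ne A_{jx}$.
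\end{proof}

\section{What unregularized diffusions reveal}\label{sec:linear}

One might suspect that any sufficiently rich family of diffusions from the seed would serve as well as the solution path. A counting argument shows otherwise.

\begin{theorem}\label{thm:linear}
Fix $C>0$ and a seed $s$. For all but an $o(1)$ fraction of the graphs $G$ on $n$ labelled nodes, there are $2^{\binom n2-O(n\log^2n)}$ graphs that have the same degrees as $G$ and agree with $G$ on every diffusion~\eqref{eq:linear} to within $n^{-C}$ in each entry. Almost all of them differ from $G$ on at least a $\frac12-o(1)$ fraction of the pairs of nodes, under every relabelling.
\end{theorem}
\begin{proof}
In almost every graph, any two nodes have at least $n/5$ common neighbors. We consider only these graphs. Any two columns of $\mP$ then share mass at least $1/5$, so $\mP$ contracts zero-sum vectors by the factor $4/5$ in the 1-norm. For $k\ge k_0=O(\log n)$, the vector $\mP^k\ve_s$ is therefore within $n^{-C}/2$ of $\mD\ve/\vol(V)$.

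Classify graphs by their degrees and by the integer vectors $\lfloor n^C\mP^k\ve_s\rfloor$ for $k<k_0$. Two graphs in one class agree on every $\mP^k\ve_s$ to within $n^{-C}$, and hence on every diffusion~\eqref{eq:linear}. There are $Q=2^{O(n\log^2n)}$ classes. Those with fewer than $2^{\binom n2}/(nQ)$ members contain at most a $1/n$ fraction of all graphs, which proves the first claim.

By Hoeffding's inequality, at most $n!\,2^{\binom n2}e^{-\Omega(n^{3/2})}$ graphs differ from some relabelling of $G$ on less than a $\frac12-n^{-1/4}$ fraction of the pairs. This is a vanishing fraction of the class of $G$.
\end{proof}

A similar count shows that many values of $\eps$ are needed. In the setting of Theorem~\ref{thm:main}, one rounded sample of the path has $O(n\log n)$ bits. Recovering almost every graph thus takes $\Omega(n/\log n)$ samples, even if they are chosen adaptively. Conversely, $O(n\log n)$ adaptive samples suffice. Bisection finds for each node a grid point with $\hat y_i(\eps_i)>\delta\ge\hat y_i(\eps_i+h)$. By~\eqref{eq:active}, this point lies in $[\tau_i-2h,\tau_i)$, which is all that the proof of Theorem~\ref{thm:invert} uses.

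\section{Related work}\label{sec:related}

Seeded PageRank solution paths, their plots, and \ppath\ are due to Gleich and Kloster~\cite{GK}. Ha, Fountoulakis, and Mahoney~\cite{HFM} proved that the exact path is monotone and placed the support of push between two regularized supports. The facts in Section~\ref{sec:prelim} are versions of results in~\cite{ACL,GM,FRSCM,HFM}. Recent work has made regularized PageRank much faster to compute~\cite{WY,CWY,Zhou}. These papers go from the graph to the diffusion, and we know of no earlier study of the inverse problem for the path.

The closest reconstruction results concern linear diffusions. Hoskins, Musco, Musco, and Tsourakakis~\cite[Theorem 3]{HMMT} recover any connected graph from the personalized PageRank scores of all pairs of nodes. Liu and Siemons~\cite{LS} recover a graph from the exact walk matrix of a seed set when that matrix has rank at least $n-1$. For the seed set $V$, almost all graphs have full rank~\cite{OT}. Xiang~\cite{Xiang} recently showed that the exact spectra of a graph and its complement determine almost every graph. Theorem~\ref{thm:main} uses one seed and tolerates adversarial errors of inverse polynomial size. Theorem~\ref{thm:linear} shows that no method based on the random walk distributions from one seed can tolerate such errors.

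Several of our tools have well-known sources. Least angle regression computes a path by updating a Cholesky factorization~\cite{EHJT}, and Section~\ref{sec:bends} reverses that computation. Babai, Erd\H os, and Selkow~\cite{BES} used nodes of extreme degree to distinguish the other nodes of a random graph. Lemmas~\ref{lem:smallball} and~\ref{lem:net} follow the Fourier and sumset method of Hal\'asz~\cite{Halasz}, and the greedy selection follows the inverse Littlewood--Offord theory of Tao and Vu~\cite{TV09}. The plan of ruling out structured vectors by counting them, after a pigeonhole choice of scale, comes from work on eigenvalue gaps of random matrices~\cite{TV17,NTV}. Here the unknown vector solves a nonlinear system instead of an eigenvalue equation. We handle this by pinning a small set of probes, and by moving edges between two nodes in a way that leaves the time of their possible tie unchanged. The proof of~\eqref{eq:pair} is in the style of the isolation lemma~\cite{MVV}.

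\section{Conclusions and discussion}

For almost every graph, the solution path from one seed is a complete and polynomially stable encoding of the graph. The encoding lies in the bends, which exist only because of the regularization. Any property of such a graph can in principle be read from its plot. For the same reason, a precise solution path should not be treated as an anonymous summary of a private network.

Theorem~\ref{thm:main} is asymptotic, and its exponent is far too large to guide practice. Theorem~\ref{thm:invert} gives a sufficient precision for a particular graph in terms of its actual gaps, and we do not know the true order of the smallest gap in a random graph. We have also left open the case of sparse, unweighted random graphs with a single seed. There, neighbors of the seed with equal degrees can enter together, so a reconstruction method would have to separate bends that occur at the same time.

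\begin{thebibliography}{99}\small
\bibitem{ACL} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{BES} L.~Babai, P.~Erd\H os, and S.~M. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.}, 9, 1980.
\bibitem{CWY} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem{EHJT} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32, 2004.
\bibitem{FRSCM} K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng, and M.~W. Mahoney. Variational perspective on local graph clustering. \emph{Math. Program.}, 174, 2019.
\bibitem{GK} D.~F. Gleich and K.~Kloster. Seeded PageRank solution paths. arXiv:1503.00322, 2015.
\bibitem{GM} D.~F. Gleich and M.~W. Mahoney. Anti-differentiating approximation algorithms: a case study with min-cuts, spectral, and flow. In \emph{ICML}, 2014.
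\bibitem{HFM} W.~Ha, K.~Fountoulakis, and M.~W. Mahoney. Statistical guarantees for local graph clustering. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1906.04863.
\bibitem{Halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8, 1977.
\bibitem{HMMT} J.~G. Hoskins, C.~Musco, C.~Musco, and C.~E. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386, 2018.
\bibitem{LS} F.~Liu and J.~Siemons. Unlocking the walk matrix of a graph. arXiv:1911.00062, 2019.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{NTV} H.~Nguyen, T.~Tao, and V.~Vu. Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab. Theory Related Fields}, 167, 2017.
\bibitem{OT} S.~O'Rourke and B.~Touri. On a conjecture of Godsil concerning controllable random graphs. \emph{SIAM J. Control Optim.}, 54, 2016.
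\bibitem{TV09} T.~Tao and V.~Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.}, 169, 2009.
\bibitem{TV17} T.~Tao and V.~Vu. Random matrices have simple spectrum. \emph{Combinatorica}, 37, 2017.
\bibitem{WY} Z.~Wei and M.~Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.
\bibitem{Xiang} Z.~Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.
\bibitem{Zhou} B.~Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
\end{thebibliography}

\end{document}
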